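\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\sD}{s_{\rm D}}\newcommand{\sI}{s_{\rm I}}
\newcommand{\tT}{t_{\rm T}}\newcommand{\tS}{t_{\rm S}}
\newcommand{\E}{\mathbb{E}}

\title{Tighter Upper Bounds for Codes in the Damerau--Levenshtein Metric}
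\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $q$-ary codes of length $n$ that correct prescribed numbers of deletions, insertions, adjacent transpositions and substitutions, $t$ errors in all. Ye and Ge proved that for fixed $q$ and $t$ such a code has at most $Cq^n/n^t$ codewords. We prove the bound $e^{O(t^2/n)}\kappa q^n/n^t$ for every $q$ and all $t\le 10^{-7}n$, with an explicit $\kappa$ and an absolute implied constant. For deletions and transpositions, where $C$ was made explicit, $\kappa$ is smaller by a factor exponential in $t$. For fixed $q$ and $t$, we show that $\kappa$ is the best constant obtainable by weighted packing of the error balls, however the indels are divided into deletions and insertions. It is also the exact constant for list decoding against all these divisions, when the list size grows faster than $\log n$ and is $o(n^t)$. For $16\sqrt{qn}\le t\le\delta_qn$, where $\delta_q>0$ is small, we obtain a stronger bound for unique decoding, which lies below all such packing bounds. It implies that binary codes correcting a sufficiently small fraction $\delta$ of deletions have asymptotic rate at most $1-H_2(\delta)-\delta\log_2(3/2)$. Finally, we determine the optimal redundancy of binary codes for one deletion and one asymmetric transposition to within $1+o(1)$ bits.
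\end{abstract}

\section{Introduction}
A sequence can be edited by deleting a symbol, inserting a symbol, exchanging two unequal neighboring symbols (a \emph{transposition}), or substituting one symbol for another. The least number of these edits that turns one sequence into another is their Damerau--Levenshtein distance \cite{Damerau,Lev66}. Let $M_q(n;\sD,\sI,\tT,\tS)$ be the largest size of a $q$-ary code of length $n$ that corrects exactly $\sD$ deletions and $\sI$ insertions, together with up to $\tT$ transpositions and up to $\tS$ substitutions. We write $s=\sD+\sI$ for the number of \emph{indels}, and $t=s+\tT+\tS$.

Gabrys, Yaakobi and Milenkovic \cite{GYM} constructed binary codes for one deletion and several transpositions. Wang, Vu and Tan \cite{WVT} studied the version in which the two directions of a binary transposition have separate budgets. For any fixed number $t$ of errors of all four kinds, Bui \emph{et al.} \cite{BWHV} recently gave explicit binary codes with redundancy $(2t+o(1))\log n$. En Gad \cite{EnGad} showed that for $t\ge2$ there exist codes with leading coefficient $2t-1$, even for bounded substring edits.

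Most upper bounds on code size concern only some of the four edits. For a fixed number of indels, Cullina and Kiyavash \cite{CK} improved Levenshtein's bound \cite{Lev66} by packing balls that mix deletions with insertions. Kulkarni and Kiyavash \cite{KK} and Yasunaga \cite{Yas} bounded the rate for a linear number of deletions. Indels combined with substitutions are treated in \cite{SWWY,SW}, and transpositions alone in \cite{KKG}.

Ye and Ge \cite[Theorem VI.1]{YG} treated all four edits together. They proved that $M_q(n;\sD,\sI,\tT,\tS)\le Cq^n/n^t$ when $q$ and the numbers of errors are fixed and $n$ is large. For $s$ deletions and $\tT$ transpositions they computed a constant \cite[Theorem IV.3]{YG}, whose limiting value, after optimizing the auxiliary parameters, is
\begin{equation}\label{eq_YG}
\frac{(2s)^s(4q\tT)^{\tT}}{(q-1)^{s+\tT}}.
\end{equation}
They save a factor of $2$ when $s=1$, and reach $q/(q-1)^2$ when $s=\tT=1$.

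In this paper we improve the constant and allow the number of errors to grow linearly with $n$. Put
\begin{equation}\label{eq_kappa}
\mu_q(s)=\min_{0\le b\le s}q^b\,b!\,(s-b)!,\qquad
\kappa=\frac{\mu_q(s)\,q^{\tT}\,\tT!\,\tS!}{(q-1)^t}.
\end{equation}
Our main results, Theorems~\ref{thm_main} and~\ref{thm_elias}, state that
\[
M_q(n;\sD,\sI,\tT,\tS)\le\kappa\,\frac{q^n}{n^t}\cdot
\begin{cases}
e^{10^4t^2/n},&\text{if }1\le t\le10^{-7}n,\\[2pt]
(t/n)^{t^2/(256qn)},&\text{if }16\sqrt{qn}\le t\le\delta_qn,
\end{cases}
\]
where $\delta_q>0$ depends only on $q$. For binary codes with $s=\tT=3$ and $\tS=0$, for example, (\ref{eq_YG}) equals $2985984$, whereas $\kappa=192$. For fixed parameters, no choice of weights on the error balls improves $\kappa$, and a matching lower bound holds for list decoding (Theorem~\ref{thm_list}). The second bound goes below what any such weights can give, by a factor that is exponential in $n$ when $t$ is linear. Even for deletions alone, it improves the rate bounds of \cite{KK,Yas} at small error fractions. We also treat codes with a given minimum Damerau--Levenshtein distance, and the asymmetric model of \cite{WVT}.

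Several ingredients are borrowed. Weighted packing comes from \cite{KK,FVY} and is also the method of \cite{YG}. Trading deletions for insertions, and telling them apart by a non-alternating substring, are ideas of Cullina and Kiyavash \cite{CK}. The second bound uses the classical Elias--Bassalygo argument \cite{Bas}, which Yasunaga \cite{Yas} applied to insertion balls. The main new step is a count of the outputs of all four edits that loses only a factor $e^{O(t^2/n)}$ in the packing bound. The Elias--Bassalygo gain is of order $(t^2/n)\log(n/t)$ in the exponent, so it survives this loss.

For fixed $t$ we do not change the exponent of $n$, which is already optimal in some cases \cite{WVT,KKG}. For a fixed number of indels only, transpositions only or substitutions only, $\kappa$ reduces to the known packing constant. For one deletion and one transposition it equals the constant of \cite{YG}. The numerical constants $10^4$, $10^7$ and $\delta_q$ are not optimized.

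Section~\ref{sec_prelim} fixes notation, and Section~\ref{sec_balls} estimates the sizes of error balls. The upper bounds are proved in Section~\ref{sec_bounds}. Section~\ref{sec_list} determines the limit of weighted packing. Section~\ref{sec_asym} deals with asymmetric transpositions, and Section~\ref{sec_conclusion} lists open questions.

\section{Preliminary}\label{sec_prelim}
Let $q\ge2$, $\Sigma_q=\{0,\ldots,q-1\}$ and $\theta=1-1/q$. We use $\log$ for the base-$2$ logarithm and $H_q$ for the $q$-ary entropy function. The redundancy of $\cC\subseteq\Sigma_q^n$ is $\log(q^n/|\cC|)$. For $\bx=x_1\cdots x_n$, write $\bx_{[i,j]}=x_i\cdots x_j$, which is empty if $j<i$. A position $i<n$ is a \emph{boundary} of $\bx$ if $x_i\ne x_{i+1}$. If $r(\bx)$ denotes the number of runs, there are $r(\bx)-1$ boundaries. For a uniformly random $\bx\in\Sigma_q^n$, this number is binomial with parameters $n-1$ and $\theta$. One edit changes $r(\bx)$ by at most $2$, and a deletion never increases it.

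A \emph{type} is a quadruple $\alpha=(a,b,c,d)$ of non-negative integers. Its \emph{total} is $a+b+c+d$, and we put $\alpha!=a!\,b!\,c!\,d!$. The ball $\cB_\alpha(\bx)$ consists of the sequences reached from $\bx$ by exactly $a$ deletions, exactly $b$ insertions, at most $c$ transpositions and at most $d$ substitutions, performed one after another in any order. Reversing the edits shows that
\begin{equation}\label{eq_reverse}
\by\in\cB_{(a,b,c,d)}(\bx)\iff\bx\in\cB_{(b,a,c,d)}(\by).
\end{equation}

\begin{definition}
A code $\cC\subseteq\Sigma_q^n$ is \emph{$\alpha$-correcting} if the balls $\cB_\alpha(\bx)$, $\bx\in\cC$, are pairwise disjoint. The largest size of such a code is $M_q(n;\alpha)$.
\end{definition}

The balls for a single kind of edit are denoted by $\cD_a$, $\cI_b$, $\cT_{\le c}$ and $\cS_{\le d}$. The ball of a set is the union of the balls of its elements. We use two known facts.

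\begin{lemma}\label{lem_known}
Let $\bx,\bx'\in\Sigma_q^n$ and $a+b\le n$.
\begin{enumerate}
\item[(i)] \cite{Lev66,Lev01} We have $|\cD_a(\bx)|\le\binom{r(\bx)+a-1}{a}$ and $|\cI_b(\bx)|=\sum_{i=0}^b\binom{n+b}{i}(q-1)^i$.
\item[(ii)] \cite[Lemma 3]{CK} The sets $\cI_b(\cD_a(\bx))$ and $\cI_b(\cD_a(\bx'))$ intersect if and only if $\cD_{a+b}(\bx)$ and $\cD_{a+b}(\bx')$ intersect.
\end{enumerate}
\end{lemma}

The next lemma extends the reordering in \cite[Lemma II.1]{YG} to four kinds of edits.

\begin{lemma}\label{lem_order}
If the length of $\bx$ exceeds the total of $\alpha=(a,b,c,d)$, then $\cB_\alpha(\bx)=\cI_b(\cT_{\le c}(\cS_{\le d}(\cD_a(\bx))))$.
\end{lemma}
\begin{IEEEproof}
We sort the edits into the order deletion, substitution, transposition, insertion. Two consecutive edits in the wrong order can be exchanged when they involve no common symbol. Otherwise, one of the following rules applies.
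\begin{itemize}
\item A substitution or transposition followed by the deletion of a symbol it involved can be dropped.
\item An insertion followed by a substitution or transposition of the inserted symbol is a single insertion.
\item An insertion followed by the deletion of the inserted symbol can be replaced by deleting any symbol and inserting it again.
\item If a transposed symbol is then substituted, we substitute first and transpose afterwards, dropping the transposition if the two symbols have become equal.
\end{itemize}
Each step reduces the number of pairs in the wrong order. It preserves the numbers of deletions and insertions and does not increase the other two.
\end{IEEEproof}

\subsection{Weighted packing}
We need the generalized sphere-packing bound \cite{KK,FVY} in the following form. Let a finite set $\cP(\bx)$ be given for each $\bx\in\Sigma_q^n$, and suppose that no $\by$ lies in $\cP(\bx)$ for more than $L$ codewords $\bx\in\cC$. Let $\cE\subseteq\Sigma_q^n$, and let $w_{\by}\ge0$ satisfy
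\begin{equation}\label{eq_cover}
\sum_{\by\in\cP(\bx)}w_{\by}\ge1\quad\text{for all }\bx\in\Sigma_q^n\setminus\cE.
\end{equation}
Summing (\ref{eq_cover}) over $\cC\setminus\cE$ gives
\begin{equation}\label{eq_pack}
|\cC|\le L\sum_{\by}w_{\by}+|\cE|.
\end{equation}

\section{On the Size of Error Balls for Four Kinds of Edits}\label{sec_balls}
We first bound the balls from above. We then describe error patterns that have distinct outputs, and count them.

\subsection{An upper bound}
We will use the inequality $\sum_{i\le k}\binom Ni\le\binom{N+k}{k}$, which follows from Vandermonde's identity.

\begin{lemma}\label{lem_Tball}
For every $\bx$ and $c\ge0$, we have $|\cT_{\le c}(\bx)|\le\binom{r(\bx)+4c}{c}$.
\end{lemma}
\begin{IEEEproof}
For $\by\in\cT_{\le c}(\bx)$, take a shortest list of positions $k_1,\ldots,k_j$ at which successive transpositions turn $\bx$ into $\by$. Among these lists take the lexicographically first. Transpositions whose positions differ by at least $2$ commute, so $k_{i+1}\ge k_i-1$.

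Let $u_i$ be the number of boundaries at positions $\ge k_i$ just before the $i$-th transposition. Since $k_i$ is one of these boundaries, the numbers $u_i$ determine the positions $k_i$ one after another. The $i$-th transposition can create boundaries only at $k_i\pm1$, so $u_{i+1}\le u_i+2$. Hence the numbers $u_i+3(c-i)$ strictly decrease and lie in $[1,r(\bx)+3c]$. They form a set of at most $c$ integers that determines $\by$.
\end{IEEEproof}

\begin{theorem}\label{thm_ballupper}
Let $\alpha=(a,b,c,d)$ have total $t<n$, and let $\bx\in\Sigma_q^n$. Then
\[
|\cB_\alpha(\bx)|\le\frac{(r(\bx)+4t)^{a+c}\,\big((q-1)(n+2t)\big)^{b+d}}{\alpha!}.
\]
\end{theorem}
\begin{IEEEproof}
Put $r=r(\bx)$. By Lemmas~\ref{lem_known}(i) and~\ref{lem_Tball}, the four stages in Lemma~\ref{lem_order} have at most
\[
\binom{r+a-1}{a},\qquad(q-1)^d\binom{n+d}{d},\qquad\binom{r+2d+4c}{c},\qquad(q-1)^b\binom{n+2b}{b}
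\]
outcomes, respectively. Multiply these and use $\binom Nk\le N^k/k!$.
\end{IEEEproof}

\subsection{Patterns with distinct outputs}
Call $\bz$ \emph{$2$-periodic} if $z_j=z_{j+2}$ whenever both symbols exist. Constant sequences and sequences of length at most $2$ are $2$-periodic. The \emph{window} of a position $i$ of $\bx$ is the shortest interval $J_i=[i,j]$ such that $\bx_{[i+2,j]}$ is not $2$-periodic, if there is one. Every window has at least five elements.

\begin{definition}\label{dfn_pattern}
At a position $i$ that has a window, the following edits are \emph{allowed}:
\begin{itemize}
\item deleting $x_i$, or transposing $x_i$ and $x_{i+1}$, provided that $i$ is a boundary;
\item inserting a symbol $\sigma\ne x_i$ immediately before $x_i$, or replacing $x_i$ by a symbol $\sigma\ne x_i$.
\end{itemize}
A \emph{pattern} on $\bx$ is a set of allowed edits whose windows are pairwise disjoint. Its \emph{output} is the result of performing all of them. Let $\cP_\alpha(\bx)$ be the set of outputs of patterns with exactly $a$ deletions, $b$ insertions, $c$ transpositions and $d$ substitutions.
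\end{definition}

Every subset of a pattern is a pattern. The edits of a pattern can be performed in any order, so
\begin{equation}\label{eq_inclusion}
\cP_\alpha(\bx)\subseteq\cI_b\big(\cD_a(\cB_{(0,0,c,d)}(\bx))\big)\subseteq\cB_\alpha(\bx).
\end{equation}

\begin{example}
Let $\bx=0101001$. Deleting $x_1$ and inserting $1$ before $x_6$ gives $1010101$. So does inserting $1$ before $x_1$ and deleting $x_6$. Neither pair of edits is a pattern, since $J_1=[1,6]$ contains the position of the second edit.
\end{example}

\begin{lemma}\label{lem_distinct}
Distinct patterns on $\bx$ have distinct outputs.
\end{lemma}
\begin{IEEEproof}
Suppose that two patterns have the same output, and let $i$ be the first position at which they differ. At least one has an edit at $i$. The edits before $i$ are common to both patterns, and hence their windows end before $i$. Remove the common image of $\bx_{[1,i-1]}$ from the output, and call the rest $\bz$. Every allowed edit at $i$ gives $z_1\ne x_i$, while the absence of an edit gives $z_1=x_i$. So both patterns have an edit at $i$.

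Write $J_i=[i,j]$ and $\bu=\bx_{[i+2,j]}$. Neither pattern changes this substring. According as the edit at $i$ is a deletion, transposition, substitution or insertion, $\bz$ begins with
\[
x_{i+1}\bu,\qquad x_{i+1}x_i\bu,\qquad\sigma x_{i+1}\bu,\qquad\sigma x_ix_{i+1}\bu.
\]
If the two patterns put $\bu$ at different offsets, then $\bu$ agrees with its own shift by $1$ or by $2$. It is then $2$-periodic, contrary to the definition of $J_i$. A transposition and a substitution give different values of $z_2$, since a transposition requires $x_i\ne x_{i+1}$. Therefore the two edits are of the same kind, and $z_1$ determines $\sigma$ where there is one. The edits are equal, which contradicts the choice of $i$.
\end{IEEEproof}

For Section~\ref{sec_asym} we need a refinement when $q=2$. An \emph{oriented type} is a type together with a decomposition $c=c^++c^-$. For an oriented type, $\cP_\alpha(\bx)$ is restricted to patterns with $c^+$ transpositions $01\to10$ and $c^-$ transpositions $10\to01$, and we define
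\[
\alpha!=2^c\,a!\,b!\,c^+!\,c^-!\,d!.
\]
This is at least $a!\,b!\,c!\,d!$.

\subsection{Counting patterns}\label{sec_count}
Let $t\ge1$ and $n\ge10^7t$, and put
\[
\ell=1200+\lceil\log(n/t)\rceil,\qquad\lambda=16t/n.
\]
The function $(1201+\log u)^2/u$ is decreasing for $u\ge10^7$ and is less than $1/4$ there. Thus
\begin{equation}\label{eq_ell}
t\ell^2\le n/4,\qquad t\ell\le n/4800,\qquad q^{4-\ell}\le t/n.
\end{equation}
In a sequence $\bz$ of any length $m$, a position $i$ is \emph{regular} if it has a window and $|J_i|\le\ell$. Equivalently, $i$ is irregular when $\bz_{[i+2,\min\{m,i+\ell-1\}]}$ is $2$-periodic. Let $\beta(\bz)$ be the number of irregular positions. Put $\ell_i=|J_i|$ if $i$ is regular, and $\ell_i=\ell$ otherwise. We call $\bx\in\Sigma_q^n$ \emph{typical} if
\[
r(\bx)\ge n/4\qquad\text{and}\qquad\sum_{i=1}^n\ell_i\le12n.
\]
A typical sequence has $\beta(\bx)\le12n/\ell\le n/100$.

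\begin{lemma}\label{lem_prob}
The following hold.
\begin{enumerate}
\item[(i)] At most $2q^{n-n/\ell}$ sequences in $\Sigma_q^n$ are not typical.
\item[(ii)] If $\by$ is uniform in $\Sigma_q^m$ with $|m-n|\le t$, then $\E e^{2\lambda\beta(\by)}\le e^{448t^2/n}$.
\item[(iii)] For the same $\by$ and every integer $0\le k\le t$, we have $\E\big[(\theta n/(r(\by)+2t))^{2k}\big]\le e^{4t^2/n}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose that each random variable $Z_i$ depends only on the symbols at positions $i,\ldots,i+\ell-1$. Those with $i$ in one residue class modulo $\ell$ are independent. H\"older's inequality over the $\ell$ classes gives
\begin{equation}\label{eq_holder}
\E\exp\Big(\sum_iZ_i\Big)\le\prod_i\big(\E e^{\ell Z_i}\big)^{1/\ell}.
\end{equation}

(i) Let $\bx$ be uniform and $R=r(\bx)-1$. We have $(2q-1)/q^2\le q^{-2/5}$, by direct calculation for $q=2,3$ and by $2/q\le q^{-1/2}$ for $q\ge4$. Hence $\E q^{-R}=((2q-1)/q^2)^{n-1}\le q^{-2(n-1)/5}$. By Markov's inequality,
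\[
\Pr[r(\bx)<n/4]\le q^{(n-1)/4-2(n-1)/5}\le q^{-n/\ell}.
\]
For $i\le n-\ell+1$, the event $\ell_i\ge5+g$ forces $\bx_{[i+2,i+3+g]}$ to be $2$-periodic, so it has probability at most $q^{-g}$. Thus $\E q^{(\ell_i-5)/2}\le\sum_{g\ge0}q^{-g/2}<4\le q^2$. Let $S$ be the sum of $\ell_i-5$ over these $i$. By (\ref{eq_holder}), $\E q^{S/(2\ell)}\le q^{2n/\ell}$, and therefore $\Pr[S>6n]\le q^{-n/\ell}$. If $S\le6n$, then $\sum_i\ell_i\le11n+\ell^2\le12n$.

(ii) Let $p_i$ be the probability that $i$ is irregular. It equals $q^{4-\ell}$ if $i\le m-\ell+1$, and is at most $2^{-\max\{m-i-3,0\}}$ otherwise. So $\sum_ip_i\le2t+5\le7t$. Since $2\lambda\ell\le1$, we have $e^{2\lambda\ell}-1\le4\lambda\ell$. Now (\ref{eq_holder}) bounds the expectation by $\exp(4\lambda\sum_ip_i)\le e^{448t^2/n}$.

(iii) Let $R=r(\by)-1$ and $h=2k$. The identity
\[
\frac{\binom{m-1}{i}}{(i+1)\cdots(i+h)}=\frac{\binom{m-1+h}{i+h}}{m(m+1)\cdots(m+h-1)}
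\]
and the binomial theorem give $\E\prod_{j=1}^h(R+j)^{-1}\le(\theta m)^{-h}$. Each factor $R+j$ is at most $r(\by)+2t$. The expectation in question is therefore at most $(n/m)^{2k}\le(1-t/n)^{-2t}\le e^{4t^2/n}$.
\end{IEEEproof}

An edit at a regular position can remove only a few irregular positions.

\begin{lemma}\label{lem_beta}
If $\by$ is the output of a pattern on $\bx\in\Sigma_q^n$ whose edits are at regular positions $i_1,\ldots,i_t$, then $\beta(\bx)\le\beta(\by)+\sum_k\ell_{i_k}$.
\end{lemma}
\begin{IEEEproof}
Let $j$ be irregular in $\bx$, and put $W=[j,\min\{n,j+\ell-1\}]$. Suppose that $W$ contains none of the positions $i_k$ and $i_k+1$. Then $\bx_W$ is copied to $\by$ as a substring, and as a suffix if $n\in W$. The image of $j$ is then irregular in $\by$, and different $j$ have different images.

Now suppose that $W$ contains $i$ or $i+1$, where $i=i_k$. Either $j=i+1$ or $j\le i$. In the second case $W$ ends before the last element of $J_i$, since otherwise $j$ would be regular. Hence $i\le j+\ell-1<\max J_i$, which leaves $\ell_i-1$ values of $j$. In all, at most $\ell_i$ irregular positions are affected by the edit at $i$.
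\end{IEEEproof}

\begin{theorem}\label{thm_balllower}
Let $\alpha$ be a type, or an oriented type, of total $t\ge1$, and let $n\ge10^7t$. For a typical $\bx\in\Sigma_q^n$, put $V=r(\bx)^{a+c}((q-1)n)^{b+d}/\alpha!$. Then
\[
|\cP_\alpha(\bx)|\ge Ve^{-\lambda\beta(\bx)-9232t^2/n}
\qquad\text{and}\qquad
\sum_{\by\in\cP_\alpha(\bx)}e^{\lambda\beta(\by)}\ge Ve^{-9232t^2/n}.
\]
\end{theorem}
\begin{IEEEproof}
For regular $i$, let $g_i$ be the number of regular positions, including $i$, whose windows meet $J_i$. Then $g_i\le2\ell$. When two windows meet, one contains the left end of the other. Summing over regular positions, we get $\sum_ig_i\le2\sum_i\ell_i$, and so $\sum_i(g_i+\ell_i)\le36n$.

Fix an order of the kinds of the $t$ edits, and choose their positions $i_1,\ldots,i_t$ at random as follows. The position $i_k$ is uniform among the regular positions that allow an edit of the $k$-th kind and whose windows miss $J_{i_1},\ldots,J_{i_{k-1}}$. Let $N_k$ be the number of choices at this step. For an insertion or a substitution, also choose one of the $q-1$ symbols uniformly.

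Put $N_k^0=n$ for an insertion or substitution, $N_k^0=r(\bx)$ for a deletion or an unoriented transposition, and $N_k^0=r(\bx)/2$ for an oriented transposition. In a binary sequence the boundaries $01$ and $10$ alternate, so each occurs at least $r(\bx)/2-1$ times. With $G=\sum_kg_{i_k}$, we therefore have in all cases
\[
N_k\ge N_k^0-(1+\beta(\bx)+G).
\]
Here $N_k^0\ge n/8$, and the subtracted term is at most $1+n/100+2t\ell\le n/16$. Only the earlier choices contribute to the loss at step $k$, so the process is well defined, and $N_k\ge n/16$. Using $1-u\ge e^{-2u}$ for $0\le u\le1/2$, we obtain
\begin{equation}\label{eq_product}
\prod_kN_k\ge e^{-\lambda(1+\beta(\bx)+G)}\prod_kN_k^0.
\end{equation}

Let $F=G+\sum_k\ell_{i_k}$. At each step a given position is chosen with conditional probability at most $16/n$. Hence $\E F\le576t$, and Jensen's inequality gives
\begin{equation}\label{eq_jensen}
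\E e^{-\lambda(1+F)}\ge e^{-577\lambda t}=e^{-9232t^2/n}.
\end{equation}

An outcome of the process has probability $(q-1)^{-b-d}\prod_kN_k^{-1}$. By Lemma~\ref{lem_distinct}, outcomes with the same output differ only in the order of edits of the same kind. So at most $m_\alpha$ outcomes share an output, where $m_\alpha=\alpha!$ for a type and $m_\alpha=\alpha!/2^c$ for an oriented type. In both cases $(q-1)^{b+d}\prod_kN_k^0=m_\alpha V$. Let $\mathbf Y$ be the random output. For any function $f\ge0$, (\ref{eq_product}) yields
\[
\sum_{\by\in\cP_\alpha(\bx)}f(\by)\ge\frac{(q-1)^{b+d}}{m_\alpha}\,\E\Big[f(\mathbf Y)\prod_kN_k\Big]
\ge V\,\E\Big[f(\mathbf Y)e^{-\lambda(1+\beta(\bx)+G)}\Big].
\]
For the first claim, take $f=1$ and use $G\le F$ and (\ref{eq_jensen}). For the second, take $f(\by)=e^{\lambda\beta(\by)}$. Lemma~\ref{lem_beta} gives $\beta(\bx)+G\le\beta(\mathbf Y)+F$, and (\ref{eq_jensen}) applies again.
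\end{IEEEproof}

\begin{remark}
For a fixed type, $\lambda\beta(\bx)\le192t/\ell\to0$ as $n\to\infty$. Theorems~\ref{thm_ballupper} and~\ref{thm_balllower} then give $|\cB_\alpha(\bx)|=(1+o(1))V$ for every typical $\bx$. The lower bound in \cite[Lemma VI.1]{YG} confines each kind of edit to its own part of $\bx$, which costs a factor exponential in $t$.
\end{remark}

\section{Upper Bounds on the Size of Codes Correcting Four Kinds of Edits}\label{sec_bounds}
For a type or oriented type $\alpha=(a,b,c,d)$ of total $t$, and for a set $\cA$ of such types, define
\[
v(\alpha)=\frac{(q-1)^t}{q^{b+c}\,\alpha!},\qquad v(\cA)=\sum_{\alpha\in\cA}v(\alpha),\qquad
\cP_{\cA}(\bx)=\bigcup_{\alpha\in\cA}\cP_\alpha(\bx).
\]
All our upper bounds follow from one packing inequality.

\begin{lemma}\label{lem_packing}
Let $t\ge1$, $n\ge10^7t$ and $L\ge1$. Let $\cA$ be a non-empty set of types of total $t$ with a common value of $b-a$, or let it consist of one oriented type of total $t$. If no sequence lies in $\cP_{\cA}(\bx)$ for more than $L$ codewords $\bx$ of $\cC\subseteq\Sigma_q^n$, then
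\[
|\cC|\le\frac{L}{v(\cA)}\cdot\frac{q^n}{n^t}\,e^{10^4t^2/n}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Delta=b-a$, $\pi_\alpha=v(\alpha)/v(\cA)$ and $k_\alpha=a+c$. For $\by\in\Sigma_q^{n+\Delta}$, put
\[
w_{\by}=\frac{e^{9248t^2/n}\,e^{\lambda\beta(\by)}}{q^\Delta v(\cA)n^t}
\sum_{\alpha\in\cA}\pi_\alpha\left(\frac{\theta n}{r(\by)+2t}\right)^{k_\alpha}.
\]
Let $\cE$ be the set of sequences in $\Sigma_q^n$ that are not typical. Take $\bx\notin\cE$ and put $u=r(\bx)/(\theta n)$. The quantity $V$ of Theorem~\ref{thm_balllower} equals $q^\Delta v(\alpha)n^tu^{k_\alpha}$. The sets $\cP_\alpha(\bx)$, $\alpha\in\cA$, are disjoint by Lemma~\ref{lem_distinct}. Each $\by$ in them satisfies $r(\by)+2t\le r(\bx)+4t\le r(\bx)e^{16t/n}$. By Theorem~\ref{thm_balllower} and the Cauchy--Schwarz inequality,
\[
\sum_{\by\in\cP_{\cA}(\bx)}w_{\by}\ge
\Big(\sum_\alpha\pi_\alpha u^{-k_\alpha}\Big)\Big(\sum_\alpha\pi_\alpha u^{k_\alpha}\Big)\ge1.
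\]
So (\ref{eq_cover}) holds. The Cauchy--Schwarz inequality and Lemma~\ref{lem_prob}(ii),(iii) give
\[
\sum_{\by}w_{\by}\le\frac{q^n}{v(\cA)n^t}\,e^{(9248+224+2)t^2/n}.
\]

It remains to bound $|\cE|$. By the multinomial theorem, $v(\cA)\le(4q)^t/t!$. Hence
\[
v(\cA)n^t\le(4eqn/t)^t\le q^{t\ell}\le q^{n/(4\ell)}.
\]
By (\ref{eq_ell}), $n/\ell\ge2\sqrt n$. Lemma~\ref{lem_prob}(i) now gives $|\cE|\,v(\cA)n^t/q^n\le2q^{-3n/(4\ell)}\le1/n$. The lemma follows from (\ref{eq_pack}).
\end{IEEEproof}

\subsection{Prescribed numbers of errors}
The patterns that we pack need not have the type for which the code was designed.

\begin{lemma}\label{lem_trade}
Let $\cC\subseteq\Sigma_q^n$ be $(\sD,\sI,\tT,\tS)$-correcting, and let $a+b=\sD+\sI\le n$. Then the sets $\cP_{(a,b,\tT,\tS)}(\bx)$, $\bx\in\cC$, are pairwise disjoint.
\end{lemma}
\begin{IEEEproof}
Suppose that the sets of $\bx$ and $\bx'$ meet. By (\ref{eq_inclusion}), there are $\bu\in\cB_{(0,0,\tT,\tS)}(\bx)$ and $\bu'\in\cB_{(0,0,\tT,\tS)}(\bx')$ such that $\cI_b(\cD_a(\bu))$ meets $\cI_b(\cD_a(\bu'))$. Applying Lemma~\ref{lem_known}(ii) twice shows that $\cI_{\sI}(\cD_{\sD}(\bu))$ meets $\cI_{\sI}(\cD_{\sD}(\bu'))$. Thus the balls of $\bx$ and $\bx'$ meet, and $\bx=\bx'$.
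\end{IEEEproof}

\begin{theorem}\label{thm_main}
Let $q\ge2$, $t=\sD+\sI+\tT+\tS\ge1$ and $n\ge10^7t$. With $\kappa$ as in (\ref{eq_kappa}),
\[
M_q(n;\sD,\sI,\tT,\tS)\le\kappa\,\frac{q^n}{n^t}\,e^{10^4t^2/n}.
\]
In particular, the bound is $(1+o(1))\kappa q^n/n^t$ when $t=o(\sqrt n)$, uniformly in $q$.
\end{theorem}
\begin{IEEEproof}
Let $b$ attain the minimum defining $\mu_q(s)$, and let $\alpha=(s-b,b,\tT,\tS)$. Then $v(\alpha)=1/\kappa$. By Lemma~\ref{lem_trade}, we may apply Lemma~\ref{lem_packing} with $\cA=\{\alpha\}$ and $L=1$.
\end{IEEEproof}

\begin{remark}
Since $s!/\mu_q(s)$ is the largest term of $\sum_b\binom sbq^{-b}$,
\begin{equation}\label{eq_mu}
\frac{s!}{(1+1/q)^s}\le\mu_q(s)\le\frac{(s+1)!}{(1+1/q)^s}.
\end{equation}
For $s,\tT\ge1$ and $\tS=0$, the ratio of (\ref{eq_YG}) to $\kappa$ is $(2s)^s(4\tT)^{\tT}/(\mu_q(s)\tT!)$. It is always at least $2^s4^{\tT}$. Up to a factor polynomial in $s$ and $\tT$, it equals $(2e(1+1/q))^s(4e)^{\tT}$.
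\end{remark}

\subsection{A stronger bound for many errors}
When $t$ is large compared with $\sqrt{qn}$, a large family of patterns with a common output contains two that share edits. This lets us use patterns with more than $t$ edits.

\begin{theorem}\label{thm_elias}
For every $q\ge2$ there is a $\delta_q>0$ such that, whenever $t=\sD+\sI+\tT+\tS$ satisfies $16\sqrt{qn}\le t\le\delta_qn$,
\[
M_q(n;\sD,\sI,\tT,\tS)\le\kappa\,\frac{q^n}{n^t}\left(\frac tn\right)^{t^2/(256qn)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cC$ be a code with these parameters, and let $\alpha$ be the type used in the proof of Theorem~\ref{thm_main}. Put $j=\lfloor t^2/(64qn)\rfloor$. Obtain $\alpha'$ by adding $j$ to a largest entry of $\alpha$, and let $k$ be the new value of that entry. Then $t/4\le k\le t+j\le2t$. We call the corresponding kind of edit \emph{special}.

Fix $\by$, and let $X$ be the set of codewords $\bx$ with $\by\in\cP_{\alpha'}(\bx)$. For $\bx\in X$, consider the pattern that produces $\by$. Each of its $k$ special edits is undone by one edit of $\by$, which is described by a position or gap of $\by$ and at most one symbol. These $k$ descriptions refer to different places. They form a $k$-element subset $F_{\bx}$ of a set of at most $N=2qn$ possible descriptions.

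Suppose that $F_{\bx}$ and $F_{\bx'}$ have $j$ elements in common. Perform these $j$ edits on $\by$ simultaneously. The result is the output of the pattern on $\bx$ with $j$ special edits omitted, and the same holds for $\bx'$. It lies in $\cP_\alpha(\bx)\cap\cP_\alpha(\bx')$, so $\bx=\bx'$ by Lemma~\ref{lem_trade}. Thus the sets of distinct codewords share fewer than $j$ elements. Counting how many sets contain each description and applying the Cauchy--Schwarz inequality, as in the Johnson bound, we get
\[
\frac{(k|X|)^2}{N}\le\sum_{\bx,\bx'\in X}|F_{\bx}\cap F_{\bx'}|\le k|X|+j|X|^2.
\]
Since $j\le k^2/(2N)$, it follows that $|X|\le2N/k\le16qn/t$.

Each of the $j$ unit increases of the special entry multiplies $v$ by at least $\theta/k\ge1/(4t)$. Hence $v(\alpha')\ge(4t)^{-j}/\kappa$. If $\delta_q\le10^{-7}/2$, Lemma~\ref{lem_packing} applies to $\{\alpha'\}$ with $L=16qn/t$, and gives
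\[
|\cC|\le\kappa\,\frac{q^n}{n^t}\cdot64q\left(\frac{4t}{n}\right)^{j-1}e^{40000t^2/n}.
\]
The assumption $t^2\ge256qn$ implies $j-1\ge t^2/(128qn)$ and $64q\le e^{t^2/n}$. The factor multiplying $\kappa q^n/n^t$ is therefore at most
\[
\exp\left(\frac{t^2}{n}\Big(40001-\frac1{128q}\ln\frac n{4t}\Big)\right).
\]
This is at most $(t/n)^{t^2/(256qn)}$ once $\ln(1/\delta_q)\ge256\cdot40001q+\ln16$. We fix such a $\delta_q$.
\end{IEEEproof}

Together, Theorems~\ref{thm_main} and~\ref{thm_elias} show that $M_q(n;\sD,\sI,\tT,\tS)\le C_q\kappa q^n/n^t$ for all $1\le t\le\delta_qn$, where $C_q$ depends only on $q$. For a linear number of errors we obtain the following.

\begin{corollary}\label{cor_rate}
Fix $q$ and $\delta_1,\delta_2,\delta_3\ge0$ with $0<\delta=\delta_1+\delta_2+\delta_3\le\delta_q$. Let $\sD+\sI=\lfloor\delta_1n\rfloor$, $\tT=\lfloor\delta_2n\rfloor$ and $\tS=\lfloor\delta_3n\rfloor$. As $n\to\infty$, the redundancy of any $(\sD,\sI,\tT,\tS)$-correcting code, divided by $n$, is at least
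\[
\delta_1\log\frac{e(q^2-1)}{q\delta_1}+\delta_2\log\frac{e(q-1)}{q\delta_2}+\delta_3\log\frac{e(q-1)}{\delta_3}+\frac{\delta^2}{256q}\log\frac1\delta-o(1).
\]
Terms with $\delta_i=0$ are read as $0$.
\end{corollary}
\begin{IEEEproof}
Take logarithms in Theorem~\ref{thm_elias}, and use (\ref{eq_mu}) and Stirling's formula.
\end{IEEEproof}

\begin{remark}
We have $H_q(\delta)\le\delta\log_q(e(q-1)/\delta)$. So codes correcting a fraction $\delta\le\delta_q$ of deletions have asymptotic rate at most
\[
1-H_q(\delta)-\delta\log_q(1+1/q).
\]
Yasunaga's bound \cite[Corollary 2]{Yas} is $(1-H_q(\delta))/(1-\delta)$, which exceeds $1-H_q(\delta)$. The bound of \cite{KK} comes from weights on deletion balls. By Theorem~\ref{thm_list}(i) below, no such bound is smaller than $1-H_q(\delta)-O(\delta^2)$.
\end{remark}

\subsection{Codes with a given minimum distance}
A code of minimum Damerau--Levenshtein distance $2t+1$ corrects every mixture of $t$ edits. All types with the same output length can then be packed together. Let $\Gamma_q(t)$ be the largest coefficient of the Laurent polynomial $(1+1/z)^t(1+z/q)^t$. Setting $z=1$ shows that $\Gamma_q(t)\ge(2+2/q)^t/(2t+1)$.

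\begin{theorem}\label{thm_DL}
Let $t\ge1$ and $n\ge10^7t$. If $\cC\subseteq\Sigma_q^n$ has minimum Damerau--Levenshtein distance at least $2t+1$, then
\[
|\cC|\le\frac{t!}{(q-1)^t\,\Gamma_q(t)}\cdot\frac{q^n}{n^t}\,e^{10^4t^2/n}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cA_\Delta$ be the set of all types of total $t$ with $b-a=\Delta$. By the triangle inequality, the sets $\cP_{\cA_\Delta}(\bx)$, $\bx\in\cC$, are disjoint. The multinomial theorem gives
\[
\sum_\Delta v(\cA_\Delta)z^\Delta=\frac{(q-1)^t}{t!}\Big(\frac1z+\frac zq+\frac1q+1\Big)^t
=\frac{(q-1)^t}{t!}\Big(1+\frac1z\Big)^t\Big(1+\frac zq\Big)^t.
\]
Apply Lemma~\ref{lem_packing} with $L=1$ and the best $\Delta$.
\end{IEEEproof}

For $q=2$, the leading constant is $2/3$ when $t=1$ and $8/13$ when $t=2$.

\section{List Decoding and the Limit of Weighted Packing}\label{sec_list}
Let $\cA$ be any non-empty set of types of total $t$. Put $\cB_{\cA}(\bx)=\bigcup_{\alpha\in\cA}\cB_\alpha(\bx)$ and
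\[
v^*=\max_\Delta v(\{\alpha\in\cA:b-a=\Delta\}).
\]
Let $M_q^{(L)}(n;\cA)$ be the largest size of a code in $\Sigma_q^n$ such that no sequence lies in $\cB_{\cA}(\bx)$ for more than $L$ codewords $\bx$. If
\begin{equation}\label{eq_splits}
\cA=\{(a,b,\tT,\tS):a+b=s\},
\end{equation}
then $1/v^*=\kappa$. If $\cA$ contains all types of total $t$, then $1/v^*$ is the leading constant in Theorem~\ref{thm_DL}.

\begin{theorem}\label{thm_list}
Let $t\ge1$ and $n\ge10^7t$, and put
\[
U=\frac{q^n}{v^*n^t}\,e^{-2t/\sqrt n-12t^2/n}.
\]
\begin{enumerate}
\item[(i)] If $\cP(\bx)\subseteq\cB_{\cA}(\bx)$ for all $\bx$, then any weights and any set $\cE$ satisfying (\ref{eq_cover}) have $\sum_{\by}w_{\by}+|\cE|\ge U$.
\item[(ii)] Let $L$ be an integer with $16t\ln(6qn)\le L\le v^*n^t$, and let $\epsilon=\sqrt{4t\ln(6qn)/L}$. Then
\[
(1-\epsilon)(1-1/n)LU\le M_q^{(L)}(n;\cA)\le\frac{Lq^n}{v^*n^t}\,e^{10^4t^2/n}.
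\]
\end{enumerate}
In particular, for fixed $q$ and $\cA$, we have $M_q^{(L)}(n;\cA)=(1+o(1))Lq^n/(v^*n^t)$ whenever $L/\log n\to\infty$ and $L\le v^*n^t$.
\end{theorem}
\begin{IEEEproof}
For $\bx\in\Sigma_q^n$, put $\xi(\bx)=|r(\bx)-\theta n|$ and
\[
f_{\bx}=\frac1{v^*n^t}\exp\Big(-\frac{t(2\xi(\bx)+12t)}{n}\Big).
\]
Let $N(\by)$ be the number of $\bx'\in\Sigma_q^n$ with $\by\in\cB_{\cA}(\bx')$. Suppose that $\by\in\cB_{\cA}(\bx)$ has length $n+\Delta$. Then $|\Delta|\le t$ and $r(\by)\le r(\bx)+2t$. By (\ref{eq_reverse}), Theorem~\ref{thm_ballupper} and $\theta\ge1/2$,
\[
N(\by)\le\sum_{\substack{\alpha\in\cA\\ b-a=\Delta}}\frac{(r(\bx)+6t)^{b+c}\big((q-1)(n+3t)\big)^{a+d}}{\alpha!}\le\frac1{f_{\bx}}.
\]
Consequently $f_{\bx}\le1$, and
\begin{equation}\label{eq_fractional}
\sum_{\bx:\ \by\in\cB_{\cA}(\bx)}f_{\bx}\le1\quad\text{for every }\by.
\end{equation}
For uniform $\bx$, the number of runs has mean $\theta n+1/q$ and variance at most $n/4$, so $\E\xi(\bx)\le\sqrt n$. Jensen's inequality gives $\sum_{\bx}f_{\bx}\ge U$.

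(i) Multiply (\ref{eq_cover}) by $f_{\bx}$ and sum over $\bx\notin\cE$. By (\ref{eq_fractional}), $\sum_{\by}w_{\by}\ge\sum_{\bx\notin\cE}f_{\bx}\ge U-|\cE|$.

(ii) The upper bound follows from Lemma~\ref{lem_packing}. For the lower bound, select each $\bx$ independently with probability $(1-\epsilon)Lf_{\bx}\le1$. Then discard every selected $\bx$ whose ball contains a sequence lying in the balls of at least $L$ other selected sequences. What remains has list size at most $L$.

Fix a selected $\bx$ and $\by\in\cB_{\cA}(\bx)$. By (\ref{eq_fractional}), the number of other selected sequences whose balls contain $\by$ has mean at most $(1-\epsilon)L$. By the Chernoff bound, it reaches $L$ with probability at most
\[
\big((1-\epsilon)e^{\epsilon}\big)^L\le e^{-\epsilon^2L/2}=(6qn)^{-2t}.
\]
A sequence of length less than $2n$ has at most $6qn$ sequences within one edit, so $|\cB_{\cA}(\bx)|\le(6qn)^t$. Thus $\bx$ is discarded with probability at most $1/n$, and the expected number of remaining sequences is at least $(1-\epsilon)(1-1/n)LU$.
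\end{IEEEproof}

\begin{remark}
Take $\cA$ as in (\ref{eq_splits}). Part (i) shows that, for $t=o(\sqrt n)$, Theorem~\ref{thm_main} is asymptotically the best bound that (\ref{eq_pack}) can give with these balls. In the range of Theorem~\ref{thm_elias}, we have $U\ge e^{-13t^2/n}\kappa q^n/n^t$. With our choice of $\delta_q$, that theorem then improves every such packing bound by a factor of at least $(n/t)^{t^2/(512qn)}$. For fixed $q$, this factor tends to infinity with $n$ throughout the range.
\end{remark}

\section{Bounds on Codes for Deletions and Asymmetric Transpositions}\label{sec_asym}
Let $q=2$. Following \cite{WVT}, we call $01\to10$ a \emph{right shift} and $10\to01$ a \emph{left shift}. Let $\cB_s^{i,j}(\bx)$ be the set of sequences reached from $\bx$ by exactly $s$ deletions, at most $i$ right shifts and at most $j$ left shifts, in any order. Write $\cR_{i,j}=\cB_0^{i,j}$. Let $M(n;s,t^+,t^-)$ be the largest size of a code in $\{0,1\}^n$ whose balls $\cB_s^{t^+,t^-}$ are disjoint, and put $\tau=t^++t^-$.

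We first show that only the sum $\tau$ matters. For $s=0$ this is known from the study of shift-correcting codes \cite{Kov}. Write $\bu\sim\bu'$ if $\cD_s(\bu)\cap\cD_s(\bu')\ne\emptyset$, and let $p_k(\bx)$ be the position of the $k$-th one in $\bx$. A right shift decreases one $p_k$ by $1$, and a left shift increases one $p_k$ by $1$.

\begin{lemma}\label{lem_asym}
Let $\bx,\bx'\in\{0,1\}^n$, $s<n$ and $i+j=\tau$. Then $\cB_s^{i,j}(\bx)$ meets $\cB_s^{i,j}(\bx')$ if and only if $\bv\sim\bx'$ for some $\bv\in\cR_{\tau,\tau}(\bx)$.
\end{lemma}
\begin{IEEEproof}
Let $\by$ be a subsequence of $\bu$, and fix an embedding. We make two observations.
\begin{enumerate}
\item[(a)] After a shift of $\bu$, at most one shift of $\by$, in the same direction, makes it a subsequence again. Indeed, if the embedding uses both exchanged symbols, we exchange them in $\by$. Otherwise no change is needed.
\item[(b)] After a shift of $\by$, one shift of $\bu$ in the same direction makes it a supersequence again. Indeed, if $01$ is exchanged in $\by$, the substring of $\bu$ from the image of this $0$ to the image of this $1$ contains adjacent symbols $01$, which we exchange. The other direction is symmetric.
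\end{enumerate}
By (b), $\cB_s^{i,j}(\bx)=\cD_s(\cR_{i,j}(\bx))$. By (a) and (b), if $\bu\sim\bu'$ and one of them is shifted, then at most one shift of the other, in the same direction, restores the relation. We refer to this as copying a shift.

Suppose that the balls meet. Then $\bu\sim\bu'$ for some $\bu\in\cR_{i,j}(\bx)$ and $\bu'\in\cR_{i,j}(\bx')$. We have $\bx'\in\cR_{j,i}(\bu')$. Copying these shifts gives $\bv\in\cR_{j,i}(\bu)\subseteq\cR_{\tau,\tau}(\bx)$ with $\bv\sim\bx'$.

Conversely, let $\bv\in\cR_{\tau,\tau}(\bx)$ and $\bv\sim\bx'$. The positive differences $p_k(\bx)-p_k(\bv)$ sum to at most $\tau$, and so do the absolute values of the negative ones. If $k$ is the least index with a positive difference, then $p_{k-1}(\bx)\le p_{k-1}(\bv)<p_k(\bv)<p_k(\bx)$, where $p_0=0$. So a right shift can reduce this difference. Likewise, a left shift can be applied at the greatest index with a negative difference. Hence the shifts leading from $\bx$ to $\bv$ can be made with their directions in any order. In particular, there is $\bu\in\cR_{i,j}(\bx)$ with $\bv\in\cR_{j,i}(\bu)$, that is, $\bu\in\cR_{i,j}(\bv)$. Copying the shifts from $\bv$ to $\bu$ gives $\bu'\in\cR_{i,j}(\bx')$ with $\bu\sim\bu'$.
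\end{IEEEproof}

\begin{theorem}\label{thm_asymupper}
Let $t=s+\tau\ge1$ and $n\ge10^7t$. Then
\[
M(n;s,t^+,t^-)\le4^\tau\lfloor\tau/2\rfloor!\,\lceil\tau/2\rceil!\;\mu_2(s)\,\frac{2^n}{n^t}\,e^{10^4t^2/n}.
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem_asym}, we may assume that $t^+=\lceil\tau/2\rceil$ and $t^-=\lfloor\tau/2\rfloor$. Let $b$ attain $\mu_2(s)$, and let $\alpha=(s-b,b,\tau,0)$ be oriented by $c^\pm=t^\pm$. Then $\cP_\alpha(\bx)\subseteq\cI_b(\cD_{s-b}(\cR_{t^+,t^-}(\bx)))$. By Lemma~\ref{lem_known}(ii), these sets are disjoint for distinct codewords. Since $1/v(\alpha)=4^\tau\,t^+!\,t^-!\,\mu_2(s)$, Lemma~\ref{lem_packing} gives the result.
\end{IEEEproof}

For $s=1$, the code of \cite{WVT} has redundancy at most $(1+\tau)\log(n+\tau+1)+1$. The next construction lowers this guarantee by $\tau+1-o(1)$ bits. Like \cite{WVT}, it uses a Varshamov--Tenengolts checksum. As in \cite{Kov}, the shifts are handled by a Sidon-type checksum on the positions of the ones.

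\begin{theorem}\label{thm_asymlower}
For fixed $\tau=t^++t^-\ge1$, we have $M(n;1,t^+,t^-)\ge(1-o(1))\,2^\tau\,2^n/n^{\tau+1}$.
\end{theorem}
\begin{IEEEproof}
Let $Q$ be the least prime greater than $n/2+n^{2/3}+\tau$, so that $Q=(1/2+o(1))n$. There is an abelian group of order at most $Q^\tau$ with elements $h_1,\ldots,h_Q$ such that distinct multisets of $\tau$ indices give distinct sums. This is the Bose--Chowla theorem \cite{BC} for $\tau\ge2$, and it is trivial for $\tau=1$.

There are $(1/2-o(1))2^n$ sequences of even weight $\omega$ with $|\omega-n/2|\le n^{2/3}$. Partition them according to the values of
\[
\sum_kp_k(\bx)\bmod Q\qquad\text{and}\qquad\sum_kp_k(\bx)h_k,
\]
and let $\cC$ be a largest class. There are at most $Q^{\tau+1}$ classes, so $\cC$ has the stated size.

Suppose that the balls of $\bx,\bx'\in\cC$ meet, and take $\bv$ from Lemma~\ref{lem_asym}. The weights of $\bv$ and $\bx'$ are even and differ by at most $1$, so they have a common value $\omega$. Thus $\bx'$ arises from $\bv$ by moving one symbol. This amounts to at most $\max\{\omega,n-\omega\}$ shifts, all in one direction. Let $N^+$ and $N^-$ be the sums of the positive parts and of the negative parts of the numbers $p_k(\bx)-p_k(\bx')$. Both lie in $[0,Q-1]$, and one of them is at most $\tau$. The first checksum forces $N^+=N^-\le\tau$.

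The second checksum now equates two sums of $N^+$ elements $h_k$, taken over disjoint multisets of indices. Add $\tau-N^+$ copies of $h_1$ to both. The choice of the $h_k$ shows that the two multisets are equal, so they were empty before the addition. Hence $\bx=\bx'$.
\end{IEEEproof}

\begin{remark}
For one deletion and $\tau=1$, the optimal redundancy lies between $2\log n-2-o(1)$ and $2\log n-1+o(1)$. For one deletion and $\tau=2$, it lies between $3\log n-4-o(1)$ and $3\log n-2+o(1)$. In \cite[Theorem VII.1]{YG} the additive constant is left unspecified.
\end{remark}

\section{Conclusion}\label{sec_conclusion}
We have replaced the constant in the bound of Ye and Ge by the best one that weighted packing of mixed error balls allows, and extended the bound to a small linear number of errors. For $16\sqrt{qn}\le t\le\delta_qn$ and large $n$, uniquely decodable codes fall short of this packing bound by an unbounded factor.

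For fixed $t$, our lower bound with the same constant requires a growing list size. We do not know in which mixed cases uniquely decodable codes attain $\kappa$. The factor of $2$ left open for one deletion and one asymmetric transposition is a small concrete instance of the corresponding question. We have also not treated the block errors of \cite[Section V]{YG}, for which Lemma~\ref{lem_distinct} would need windows that exclude longer periods.

\end{document}
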